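\documentclass[oneside]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\fn}{f_n^{comp}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{bem}[thm]{Remark}
\newtheorem{bsp}[thm]{Example}

\title{\textbf{A Short Proof of Consistency and Robustness of Localized Support Vector Machines}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
A localized support vector machine (SVM) is a weighted average of SVMs trained on finitely many, possibly overlapping regions. Dumpert's theorem states that this method is risk consistent for convex, Lipschitz continuous losses, without a moment condition on the output. We give a short, self-contained proof, which consists of a leave-one-out estimate and one convexity inequality for the overlaps. It weakens the condition $\lambda^2n\to\infty$ on the regularization to $\lambda n\to\infty$, and its first lemma also halves the known bound for the maxbias. The theorem tacitly treats the Bayes risk of the shifted loss as a real number. We show that this reading is necessary: when that risk is $-\infty$, the assertion holds for disjoint regions but can fail for overlapping ones.
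\end{abstract}

\section{Introduction}

The subject of this paper is the consistency theorem for localized support vector machines of \citet[Theorem~3.1]{D17}, published in \citet{DC18}. Support vector machines go back to \citet{BGV92} and \citet{CV95}. We use the name for any minimizer of a regularized convex risk over a reproducing kernel Hilbert space, as in the textbook of \citet{SC08}. In the localized version, the input space is covered by regions, each region gets its own SVM, and the predictions are averaged with weights that depend on the input.

The original proof compares every local SVM with its theoretical counterpart. This requires a general representer theorem for shifted losses and Hoeffding's inequality in Hilbert spaces. It then needs results on the approximation error and a decomposition of the input space into the intersection cells of the regions. We use none of these tools. All local SVMs are compared directly with one bounded function, and the overlaps are handled by adding up convexity inequalities in such a way that the weights disappear.

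Section~\ref{svm} fixes the notation for SVMs, and Section~\ref{local} describes the localized method and earlier work on it. Section~\ref{results} states the results and Section~\ref{summary} sums up. The proofs are in Appendix~\ref{proofs}. Appendix~\ref{shift} deals with the case in which the Bayes risk is not a real number.

\section{Prerequisites}

\subsection{Risks and Support Vector Machines}\label{svm}

Let $\X$ be a separable metric space and $\Y\subset\R$ a closed set, both with their Borel-$\sigma$-algebras. We observe the first $n$ terms of an i.i.d.\ sequence $(X_i,Y_i)$ with distribution $P$ on $\X\times\Y$, and write $P^X$ for the marginal distribution on $\X$.

Throughout, the loss $L:\Y\times\R\to[0,\infty[$ is measurable, and every $L(y,\cdot)$ is convex and Lipschitz continuous with constant $|L|_1$. To admit heavy tails, we follow \citet{CVS09} and work with the shifted loss $L^*(y,t):=L(y,t)-L(y,0)$. For a measurable $f:\X\to\R$ and a distribution $Q$ put
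\[
\ell_f(x,y):=L^*(y,f(x)),\qquad \Risk_Q(f):=\int_{\X\times\Y}\ell_f\,dQ .
\]
Since $\ell_0=0$ and $|\ell_f-\ell_g|\le|L|_1|f-g|$, bounded functions have finite risk. The Bayes risk $\Risk_P^*\le0$ is the infimum of $\Risk_P(f)$ over all measurable $f$ for which the integral exists in $[-\infty,\infty]$.

Let $k$ be a measurable kernel on $\X$ which is bounded, i.\,e.\ $\|k\|_\infty:=\sup_x\sqrt{k(x,x)}<\infty$, and whose reproducing kernel Hilbert space (RKHS) $H$ is separable. Every $f\in H$ is measurable and satisfies $|f(x)|\le\sqrt{k(x,x)}\,\|f\|_H$. Hence, for every $z\in\X\times\Y$,
\begin{equation}\label{lip}
f\mapsto\ell_f(z)\ \text{ is convex and $c$-Lipschitz on $H$,}\qquad c:=|L|_1\|k\|_\infty .
\end{equation}
For $\lambda>0$, the SVM $f_{Q,\lambda}$ is the minimizer of $\Risk_Q(f)+\lambda\|f\|_H^2$ over $H$. It is called empirical if $Q$ is the empirical distribution $D_m$ of $m$ observations. The following standard facts only ensure that our objects are well defined. A proof is included at the end of Appendix~\ref{proofs}.

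\begin{prp}\label{welldef}
If $F:H\to\R$ is convex and Lipschitz continuous and $\mu>0$, then $F+\mu\|\cdot\|_H^2$ has exactly one minimizer. In particular $f_{Q,\lambda}$ exists, and $\|f_{Q,\lambda}\|_H\le c/\lambda$. The value $f_{D_m,\lambda}(x)$ is jointly measurable in the observations and $x$.
\end{prp}

\subsection{Localized approaches and regionalization}\label{local}

Local learning was studied early on by \citet{BV92}. \citet{ZR09} related it to consistency in general, and \citet{H13} proved consistency of kernel methods trained near the point of prediction. For partitions and Gaussian kernels, learning rates under assumptions on $P$ were obtained by \citet{MS16} and \citet{BS22}. The closest work to ours is \citet{D17} and \citet{DC18}, whose setting we adopt; our comments on the original proof refer to the version of 2017. \citet{K24} lets the regions change with $n$. He also passes through theoretical SVMs, and he assumes a distance-based loss and moment conditions, so his results do not contain the theorem considered here.

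The regions are chosen in advance, possibly from a separate, independent sample, and are then held fixed. So we are given measurable, not necessarily disjoint sets with $\X=\X_1\cup\dots\cup\X_B$, and measurable weights $w_b:\X\to[0,1]$ with
\begin{itemize}[leftmargin=4em]
\item[\textbf{(W1)}] $w_1+\dots+w_B=1$,
\item[\textbf{(W2)}] $w_b=0$ outside $\X_b$, for every $b$.
\end{itemize}
Each region has a kernel $k_b$ with RKHS $H_b$ and a sequence $(\lambda_{(m,b)})_{m\in\N}$ of positive numbers. The composed predictor is
\[
\fn:=\sum_{b=1}^B w_b\,f_{n,b},
\]
where we use the following notation.
\begin{itemize}
\item $n_b$ is the number of observations in $\X_b\times\Y$, and $f_{n,b}\in H_b$ is the empirical SVM of these observations with parameter $\lambda_{(n_b,b)}$. If $n_b=0$, we set $f_{n,b}:=0$.
\item $p_b:=P(\X_b\times\Y)$, and $P_b$ is $P$ conditioned on $\X_b\times\Y$. If $p_b=0$, then $P_b$ is the null measure.
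\end{itemize}
\citet{D17} allows any measurable $f_{n,b}$ when $n_b=0$. By (W2), this choice affects $\Risk_P(\fn)$ with probability at most $\sum_{b:\,p_b>0}(1-p_b)^n\to0$, so it is irrelevant for convergence in probability.

\section{Results}\label{results}

\subsection{$L^*$-risk consistency}

\begin{thm}\label{cons}
Let $L$ be a convex, Lipschitz continuous loss, let $k_1,\dots,k_B$ be measurable, bounded kernels with separable RKHSs, and let the weights satisfy \textup{(W1)} and \textup{(W2)}. Let $P$ be any distribution whose Bayes risk $\Risk_P^*$ is a real number and for which every $H_b$ is dense in $L^1(P_b^X)$. If $\lambda_{(m,b)}\to0$ and $m\lambda_{(m,b)}\to\infty$ as $m\to\infty$ for every $b$, then
\[
\Risk_P(\fn)\xrightarrow[n\to\infty]{}\Risk_P^*\qquad\text{in mean and hence in probability.}
\]
\end{thm}

\begin{bem}
\begin{enumerate}[label=(\alph*)]
\item \citet{D17} requires $\lambda_{(m,b)}\to0$ and $m\lambda_{(m,b)}^2\to\infty$, which implies our condition. His assumptions (R2) and (R3), on the completeness and the size of the regions, are not needed.
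\item The original statement speaks of all distributions, but takes $\Risk_P^*$ to be a real number: its proof is an estimate of $|\Risk_P(\fn)-\Risk_P^*|$. The only other possibility is $\Risk_P^*=-\infty$. If the statement is read as including that case, it is false (Example~\ref{counter}), although it remains true for disjoint regions (Proposition~\ref{disjoint}).
\item No moment condition on $Y$ is involved. For instance, $\Risk_P^*$ is finite as soon as it is attained in $L^1(P^X)$, as in median regression with an integrable median and Cauchy noise. It is also finite if $\E L(Y,0)<\infty$, and thus in every classification problem.
\item The two lemmas in our proof are known, and we prove them in full. Lemma~\ref{stab} is the stability argument of \citet{BE02}. Lemma~\ref{loo} is a leave-one-out bound of the kind that \citet{Z01,Z03} used for global kernel methods; see also \citet[Chapter~13]{SB14}. What we add is their combination with inequality~\eqref{glue}, which we have not seen elsewhere. The usual way to pass from local to global excess risks uses conditional distributions and pointwise minimal risks, see \citet[Chapter~3]{SC08}. Inequality~\eqref{glue} needs neither.
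\end{enumerate}
\end{bem}

\subsection{Robustness}

Fix $\lambda_1,\dots,\lambda_B>0$ and $\varepsilon_1,\dots,\varepsilon_B\in[0,\frac12[$. Let $f_P^{comp}:=\sum_b w_bf_{P_b,\lambda_b}$, where the $b$-th SVM is taken in $H_b$ and is $0$ for the null measure. Let $N_\varepsilon(P)$ consist of the distributions $\tilde P$ such that, for every $b$, $\tilde P_b=(1-\varepsilon_b)P_b+\varepsilon_bQ_b$ with some distribution $Q_b$ on $\X_b\times\Y$. The index $\X_b\text{-}\infty$ indicates that the supremum in a norm is taken over $\X_b$ only. The next bound is half of the one in \citet[Theorem~3.3]{D17}.

\begin{thm}\label{rob}
Let the loss, the kernels and the weights be as in Theorem~\ref{cons}. Then, for every distribution $P$ and every $\tilde P\in N_\varepsilon(P)$,
\[
\bigl\|f_{\tilde P}^{comp}-f_P^{comp}\bigr\|_\infty\le|L|_1\sum_{b=1}^B\|w_b\|_{\X_b\text{-}\infty}\,\frac{\varepsilon_b}{\lambda_b}\,\|k_b\|_{\X_b\text{-}\infty}^2 .
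\]
\end{thm}

\begin{bsp}
The constant is optimal. Let $\X$ be a single point, $B=1$, $k=1$ and $L(y,t)=|y-t|$. Let $Y=1/\lambda$ under $P$, and contaminate with $Y=-1/\lambda$. The SVM moves from $1/(2\lambda)$ to $(1-2\varepsilon)/(2\lambda)$, that is, by $\varepsilon/\lambda$.
\end{bsp}

\section{Summary}\label{summary}

Consistency of localized SVMs rests on two observations. Each local SVM is, asymptotically and on average, at least as good on its region as any fixed bounded function. If that function is nearly optimal, no local SVM can beat it by much on any part of its region, and so the advantage cannot be lost through the weights. The stability lemma behind the first observation also gives the maxbias bound with the best constant.

\appendix

\section{Proofs}\label{proofs}

We prepare the proof of Theorem~\ref{cons} with two lemmas, in the notation of Section~\ref{svm}.

\begin{lem}\label{stab}
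Let $F,G:H\to\R$ be convex and $\mu>0$. Let $f$ minimize $F+\mu\|\cdot\|_H^2$ and let $g$ minimize $G+\mu\|\cdot\|_H^2$. If $F-G$ is $a$-Lipschitz, then $\|f-g\|_H\le a/(2\mu)$.
\end{lem}

\begin{proof}
For $u,v\in H$ and $0<t<1$, the function $J:=F+\mu\|\cdot\|_H^2$ satisfies
\begin{equation}\label{strong}
J\bigl((1-t)u+tv\bigr)\le(1-t)J(u)+tJ(v)-\mu t(1-t)\|u-v\|_H^2 .
\end{equation}
Take $u=f$ and $v=g$. The left side is at least $J(f)$, so dividing by $t$ and letting $t\to0$ gives $\mu\|f-g\|_H^2\le J(g)-J(f)$. Adding the corresponding inequality for $G$ yields
\[
2\mu\|f-g\|_H^2\le(F-G)(g)-(F-G)(f)\le a\|f-g\|_H. \qedhere
\]
\end{proof}

\begin{lem}\label{loo}
Let $D_m$ be the empirical distribution of $m\ge1$ i.i.d.\ observations from $Q$. Then, for all $\lambda>0$ and $h\in H$,
\[
\E\,\Risk_Q(f_{D_m,\lambda})\le\Risk_Q(h)+\lambda\|h\|_H^2+\frac{c^2}{2m\lambda}.
\]
\end{lem}

\begin{proof}
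Let $Z_0,\dots,Z_m$ be i.i.d.\ with distribution $Q$. Let $f$ minimize $u\mapsto\sum_{j=0}^m\ell_u(Z_j)+m\lambda\|u\|_H^2$, and let $f_i$ be the minimizer when the summand $j=i$ is omitted. By \eqref{lip} and Lemma~\ref{stab}, $\|f_i-f\|_H\le c/(2m\lambda)$. Using \eqref{lip} again and then the minimality of $f$, we get
\[
\sum_{i=0}^m\Bigl(\ell_{f_i}(Z_i)-\frac{c^2}{2m\lambda}\Bigr)\le\sum_{i=0}^m\ell_f(Z_i)\le\sum_{i=0}^m\ell_h(Z_i)+m\lambda\|h\|_H^2 .
\]
Each $f_i$ is the empirical SVM of $m$ observations which are independent of $Z_i$, so $\E\,\ell_{f_i}(Z_i)=\E\,\Risk_Q(f_{D_m,\lambda})$. Take expectations and divide by $m+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{cons}]
Fix a bounded measurable $g:\X\to\R$ and put
\[
\Delta_{n,b}:=\int_{\X_b\times\Y}(\ell_{f_{n,b}}-\ell_g)\,dP=p_b\bigl(\Risk_{P_b}(f_{n,b})-\Risk_{P_b}(g)\bigr).
\]

\emph{Step 1: One region.} We show that $\limsup_n\E\Delta_{n,b}\le0$. We may assume $p_b>0$, so that $n_b\to\infty$ almost surely. Given $n_b=m\ge1$, the observations in $\X_b\times\Y$ are i.i.d.\ with distribution $P_b$. For $h\in H_b$, Lemma~\ref{loo} therefore gives
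\[
\E\,\Risk_{P_b}(f_{n,b})\le\Risk_{P_b}(h)+\E\,\delta(n_b),\qquad
\delta(m):=\lambda_{(m,b)}\|h\|_{H_b}^2+\frac{|L|_1^2\|k_b\|_\infty^2}{2m\lambda_{(m,b)}},
\]
with $\delta(0):=|\Risk_{P_b}(h)|$. Since $\delta(m)\to0$, bounded convergence gives $\E\,\delta(n_b)\to0$. Finally, $\Risk_{P_b}(h)\le\Risk_{P_b}(g)+|L|_1\|h-g\|_{L^1(P_b^X)}$, and by denseness the last term can be made arbitrarily small.

\smallskip
\emph{Step 2: The overlaps.} Let $v_b:=\Ind_{\X_b}-w_b$ be the weight that region $b$ leaves unused. By (W2) it takes values in $[0,1]$. Put $u_b:=v_bf_{n,b}+(1-v_b)g$. By convexity of the loss and (W1), we have pointwise
\[
\ell_{\fn}-\ell_g\le\sum_{b=1}^Bw_b\,(\ell_{f_{n,b}}-\ell_g),\qquad
\ell_{u_b}-\ell_g\le v_b\,(\ell_{f_{n,b}}-\ell_g)\quad(b=1,\dots,B).
\]
All these functions are bounded. Add the $B+1$ inequalities and integrate. Because $w_b+v_b=\Ind_{\X_b}$, the right side becomes $\sum_b\Delta_{n,b}$. On the left side we use $\Risk_P(u_b)\ge\Risk_P^*$, and obtain
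\begin{equation}\label{glue}
0\le\Risk_P(\fn)-\Risk_P^*\le(B+1)\bigl(\Risk_P(g)-\Risk_P^*\bigr)+\sum_{b=1}^B\Delta_{n,b}.
\end{equation}
With Step~1, $\limsup_n\E\,|\Risk_P(\fn)-\Risk_P^*|\le(B+1)(\Risk_P(g)-\Risk_P^*)$.

\smallskip
\emph{Step 3: The choice of $g$.} Let $f$ be any measurable function whose risk exists, and let $g_M:=f\,\Ind_{\{|f|\le M\}}$. Then $\ell_{g_M}=\ell_f\,\Ind_{\{|f|\le M\}}$, so $\Risk_P(g_M)\to\Risk_P(f)$ as $M\to\infty$, by monotone convergence of the positive and negative parts. Hence $\Risk_P^*$ is the infimum of $\Risk_P(g)$ over bounded $g$. This proves convergence in mean, and Markov's inequality gives convergence in probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rob}]
Let $\kappa_b:=\|k_b\|_{\X_b\text{-}\infty}$. The function $\Risk_{\tilde P_b}-\Risk_{P_b}=\varepsilon_b(\Risk_{Q_b}-\Risk_{P_b})$ is $2\varepsilon_b|L|_1\kappa_b$-Lipschitz on $H_b$. By Lemma~\ref{stab}, the two local SVMs differ by at most $\varepsilon_b|L|_1\kappa_b/\lambda_b$ in $H_b$, and hence by at most $\varepsilon_b|L|_1\kappa_b^2/\lambda_b$ at every point of $\X_b$. Multiply by $w_b$ and sum over $b$.
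\end{proof}

\begin{proof}[Proof of Proposition~\ref{welldef}]
The function $J:=F+\mu\|\cdot\|_H^2$ is continuous and bounded below. By \eqref{strong} with $t=\frac12$,
\[
\tfrac\mu2\|u-v\|_H^2\le J(u)+J(v)-2\inf J .
\]
So all minimizing sequences converge to the same limit, which is the unique minimizer. For $f=f_{Q,\lambda}$, comparison with $0$ gives $\lambda\|f\|_H^2\le-\Risk_Q(f)\le c\|f\|_H$. Now let $J=\Risk_{D_m}+\lambda\|\cdot\|_H^2$ and let $(h_j)$ be dense in $H$. For $r\in\N$, the first index $j(r)$ with $J(h_{j(r)})<\inf_jJ(h_j)+1/r$ is a measurable function of the observations. Thus $f_{D_m,\lambda}(x)=\lim_rh_{j(r)}(x)$ is jointly measurable.
\end{proof}

\section{About shifted loss functions with infinite Bayes risk}\label{shift}

Shifting makes the risk of every SVM finite, but the Bayes risk can still be $-\infty$. A local SVM can then offset large errors on one part of its region by larger gains on another part, and the weights may select exactly the errors. The following example satisfies all hypotheses listed in \citet[Theorem~3.1]{D17}. Nothing in this appendix is used above.

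\begin{bsp}\label{counter}
Let $\X=\{1,2,\dots\}\times\{1,2\}$ with the discrete metric, $\Y=\R$ and $L(y,t)=|y-t|$. We call $\{(j,1),(j,2)\}$ the $j$-th block. Each of its two points has probability $2^{-j-1}$, and $Y=y_j:=4^{j^2}$ on this block. The function equal to $y_j$ on block $j$ and $0$ elsewhere has risk $-2^{-j}y_j$, so $\Risk_P^*=-\infty$.

Take $\X_1=\X_2=\X$. These regions are infinite and all their subsets are measurable, so (R1)--(R3) of \citet{D17} hold. Let $w_b(j,s)=\Ind_{\{s=b\}}$ and $\lambda_{(m,b)}=\frac52m^{-1/3}$, so that $m\lambda_{(m,b)}^2\to\infty$. Let $k_b$ vanish between different blocks and be given on every block by the positive definite matrix $K_b$, where
\[
K_1=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad K_2=\begin{pmatrix}5&-2\\-2&1\end{pmatrix}.
\]
These kernels are bounded. If $t_j\in\R^2$ lists the values of $f$ on block $j$, then $\|f\|_{H_b}^2=\sum_jt_j^\top K_b^{-1}t_j$. Hence $H_b$ is separable and contains all finitely supported functions, so it is dense in $L^1(P^X)$.

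Consider the sample size $n=y_i^3$ with $i\ge2$, for which $\lambda=5/(2y_i)$. Let $d_j=(d_{j1},d_{j2})^\top$ be the empirical probabilities of the points of block $j$, and let $q_j:=d_{j1}+d_{j2}$. The SVM problem splits over the blocks. We have $L^*(y_j,s)\ge-s$, with equality for $s\le y_j$. The minimizer of $t\mapsto-d_j^\top t+\lambda t^\top K_b^{-1}t$ is $y_iK_bd_j/5$, whose entries are at most $y_i$. For $j\ge i$, this vector therefore lists the values of $f_{n,b}$ on block $j$, and
\[
\fn(j,1)+\fn(j,2)=\frac{y_i}5\bigl[(d_{j1}-2d_{j2})+(d_{j2}-2d_{j1})\bigr]=-\frac{y_iq_j}5 .
\]
So a block $j\ge i$ contributes $2^{-j}y_iq_j/10\ge0$ to the risk. The blocks $j<i$ together contribute at least $-y_{i-1}$. By Chebyshev's inequality, $q_i\ge2^{-i-1}$ with probability at least $1-2^{i+2}/n$, and on this event
\[
\Risk_P(\fn)\ge\frac{4^{-i}y_i}{20}-y_{i-1}=y_{i-1}\Bigl(\frac{4^{i-1}}{20}-1\Bigr).
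\]
Along $n=y_i^3$, the risk thus tends to $+\infty$ in probability, although $\Risk_P^*=-\infty$.
\end{bsp}

The failure is caused by the overlap.

\begin{prp}\label{disjoint}
In the setting of Theorem~\ref{cons}, suppose instead that $\Risk_P^*=-\infty$. If the regions are disjoint and $m\lambda_{(m,b)}^2\to\infty$ for every $b$, then $\Risk_P(\fn)\to-\infty$ in probability.
\end{prp}

\begin{proof}
Fix a bounded measurable $g$ and a region with $p_b>0$, and let $c:=|L|_1\|k_b\|_\infty$. Let $T_m$ be the $P_b$-risk of the SVM with parameter $\lambda_{(m,b)}$ trained on $m$ i.i.d.\ observations from $P_b$. As in Step~1, $\limsup_m\E T_m\le\Risk_{P_b}(g)$. Replacing one observation changes the empirical risk by a $2c/m$-Lipschitz function. By Lemma~\ref{stab}, it changes $T_m$ by at most $c^2/(m\lambda_{(m,b)})$.

By the Efron--Stein inequality, a function of $m$ independent variables that changes by at most $a$ when any one of them is replaced has variance at most $ma^2/2$, see \citet[Chapter~3]{BLM13}. Hence $\operatorname{Var}T_m\le c^4/(2m\lambda_{(m,b)}^2)\to0$. Chebyshev's inequality and conditioning on $n_b$ show that $\Risk_{P_b}(f_{n,b})\le\Risk_{P_b}(g)+1$ with probability tending to one. Since the regions are disjoint,
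\[
\Risk_P(\fn)=\sum_{b=1}^Bp_b\Risk_{P_b}(f_{n,b})\le\Risk_P(g)+1
\]
with probability tending to one. By the truncation in Step~3, $\Risk_P(g)$ can be made arbitrarily negative.
\end{proof}

\end{document}
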